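\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\defeq}{\equiv}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\intInt}[2]{\llbracket #1,\,#2\rrbracket}
\newcommand{\T}[1]{#1^{\intercal}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
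\newcommand{\vz}{\bm{z}}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}}

\title{Nonsmooth Convex Optimization with Functional Subdifferentials:\\
An $\Omega(1/\epsilon)$ Lower Bound and an Optimal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the dimension-free query complexity of
convex Lipschitz optimization with the functional subdifferential oracle of Jia
and Rinard. For an oracle with associated constants $(L,\beta)$ and a feasible
set of diameter $R$, the number of queries needed to reach error $\epsilon$ is
of order
\[
  \min\Big\{\frac{LR}{\epsilon}\Big(1+\frac{\beta R}{L}\Big)^{1/3},\;
  \Big(\frac{LR}{\epsilon}\Big)^2\Big\}.
\]
For $\alpha$-strongly convex functions the same formula holds with
$R=\sqrt{\epsilon/\alpha}$. In particular, the $\bigO(\epsilon^{-1})$ and
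$\bigO(\epsilon^{-1/2})$ rates of their TRAFS algorithm cannot be accelerated in
this model. The lower bounds hold for randomized methods that choose the slack
freely and make many queries in parallel. The dependence on $\beta$, in
contrast, can be improved. We give a deterministic algorithm, Contracted Level
TRAFS, which replaces the linear dependence in the TRAFS bounds by the optimal
cube root.
\end{abstract}

\section{Introduction}
We study the minimization of a convex, $L$-Lipschitz, possibly nondifferentiable
function $f$ over a compact convex set $C\subset\real^n$ of diameter at most
$R$. We seek complexity bounds that do not depend on $n$.

With one subgradient per query, the complexity of this problem is
$\Theta(\epsilon^{-2})$, or $\Theta(\epsilon^{-1})$ under strong
convexity~\cite{ny83,bubeck15}. Jia and Rinard~\cite{jr23} proposed a richer
oracle, the \emph{functional subdifferential} (Definition~\ref{def:fs}). Given a
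point and a slack $\delta$, it returns a set of vectors. The support function of
this set bounds the change of $f$ from below everywhere, up to an error
$\delta$. It also bounds the change from above within distance $\delta/(2L)$, up
to a quadratic term with coefficient $\beta$. Such sets can be computed by
compositional rules, and the TRAFS algorithm uses them to reach error $\epsilon$
in
\begin{equation}\label{eq:trafs}
  \bigO\Big(\frac{LR+\beta R^2}{\epsilon}\Big)
  \qquad\text{or}\qquad
  \bigO\Big(\Big(1+\frac{\beta}{\alpha}\Big)\frac{L}{\sqrt{\alpha\epsilon}}\Big)
\end{equation}
iterations, the latter for $\alpha$-strongly convex
functions~\cite[Theorems 5.5 and 5.8]{jr23}.

That work leaves open how far the oracle can take us, and there is good reason
to expect better rates. TRAFS is a descent method without momentum, and the
$\bigO(\epsilon^{-1})$ rate of gradient descent can be accelerated. An oracle
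that minimizes $f$ over balls of radius $r$ can be accelerated as well, from
about $R/r$ calls to about $(R/r)^{2/3}$ calls~\cite{carmon20}. For
$r=\epsilon/L$ this suggests a rate of $\epsilon^{-2/3}$.

We show that no improvement in $\epsilon$ is possible. Every randomized method
needs $\Omega(LR/\epsilon)$ rounds of queries, even when $\beta=0$, $C$ is a
Euclidean ball, and queries may be placed anywhere in $\real^n$ with any slack
(Theorem~\ref{thm:lb}). Under strong convexity it needs
$\Omega(L/\sqrt{\alpha\epsilon})$ rounds (Theorem~\ref{thm:lb-sc}). Hence the
two bounds in \eqref{eq:trafs} are optimal up to a constant when
$\beta=\bigO(L/R)$ and $\beta=\bigO(\alpha)$, respectively.

For larger $\beta$, a partial acceleration is possible. The \emph{Contracted
Level TRAFS} (CL-TRAFS) algorithm (Algorithm~\ref{alg:outer}) reduces the factor
$1+\beta R/L$ in the first bound of \eqref{eq:trafs} to its cube root
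(Theorem~\ref{thm:ub}). The same cube root appears in our lower bounds. Together
with the subgradient method, which is better for very large $\beta$, this
settles the dependence on all parameters (Theorem~\ref{thm:main}).

The main obstacle to a lower bound is that the oracle is not local. By asking
for a large slack, a method obtains a set that must describe $f$ on a large
ball, possibly on all of $C$. We give a rule that builds a functional
subdifferential, for all slacks at once, out of a convex minorant of $f$
(Proposition~\ref{prop:rule}). We then construct functions with minorants that
satisfy the hypothesis of this rule and yet reveal only one hidden coordinate
per round (Lemma~\ref{lem:key}).

\section{Related work}
The closest work is that of Jia and Rinard~\cite{jr23}, who introduced the
oracle and proved \eqref{eq:trafs}. They give no lower bound for it, and we know
of no published one.

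Classical lower bounds~\cite{ny83,braun17} concern local oracles, whose answer
depends only on an arbitrarily small neighborhood of the query.
Nemirovski~\cite{nem94} used a maximum of linear functions with staggered
offsets to bound the power of parallel queries. Random versions of this function
give lower bounds for randomized and parallel methods~\cite{ws17,dg19}, and
Bubeck et al.~\cite{bjlls19} strengthened them by taking a maximum with a wall
function. We borrow the staggered maximum, a simple wall, and the probabilistic
argument from this literature. The minorant rule and the memory term in
\eqref{eq:pieces} are the new ingredients.

Carmon et al.~\cite{carmon20} proved that the complexity of optimization with a
ball oracle of fixed radius $r$ is $(R/r)^{2/3}$ up to logarithmic factors.
Neither of their bounds transfers directly to our model. The method chooses the
radius here, but it receives only a set of slopes, from which it cannot in
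general recover the values of $f$ in the ball. Devolder, Glineur, and
Nesterov~\cite{dgn14} showed that accelerated methods must accumulate the errors
of an inexact first-order oracle. In their model acceleration is restored when
the error is zero, whereas our lower bound allows every slack, including zero.
Acceleration is also known to be impossible under relative
smoothness~\cite{dtab22,ao26}, which is a different setting.

CL-TRAFS combines known algorithmic ideas. Its inner step is the minimax
Frank--Wolfe step of White~\cite{white93} and Ravi, Collins, and
Singh~\cite{rcs17}, with the slack proportional to the step length as in TRAFS.
Its outer loop uses projections onto level cuts~\cite{lnn95,lan15} and
contracted copies of the feasible set~\cite{dn20}, with the scaling of ball
acceleration~\cite{carmon20}. Frank--Wolfe steps inside an accelerated loop also
appear in conditional gradient sliding~\cite{lz16} and in fully composite
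optimization~\cite{vdjf23}. These two methods have access to gradients of smooth
components, which our oracle does not provide.

\section{Notation}
Vectors are written in bold. We write $B_r[\vx]$ for the closed Euclidean ball
with center $\vx$ and radius $r$, $\intInt{a}{b}$ for $[a,b]\cap\mathbb{Z}$,
$(t)_+$ for $\max\{t,0\}$, and $\Pi_H$ for the Euclidean projection onto a
closed convex set $H$. The point $\vx^*$ is a minimizer of $f$ over $C$, and
$f^*\defeq f(\vx^*)$. The \emph{gap} of $\vx\in C$ is $f(\vx)-f^*$. The
constants hidden by $\bigO(\cdot)$ in our theorems are universal. For given
$L>0$ and $\beta\ge0$ we define
\[
  \Psi(R,\epsilon)\defeq\frac{LR}{\epsilon}\Big(1+\frac{\beta R}{L}\Big)^{1/3},
  \qquad
  \Phi(R,\epsilon)\defeq\min\Big\{\Psi(R,\epsilon),\,
  \Big(\frac{LR}{\epsilon}\Big)^2\Big\}.
\]

\section{The functional subdifferential oracle}
\subsection{The oracle model and its complexity}
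We begin with the oracle and the problem classes, and then state the main
result.

\begin{definition}[{Functional subdifferential \cite[Definition 4.8]{jr23}}]
\label{def:fs}
Let $f:\real^n\to\real$ be convex, let $S\subset\real^n$ be open and convex, and
let $L>0$ and $\beta\ge0$. A family of nonempty compact convex sets
$G_\delta(\vx)\subset\real^n$, indexed by $\vx\in S$ and a \emph{slack}
$\delta\ge0$, is a \emph{functional subdifferential} of $f$ over $S$ with
\emph{associated constants} $(L,\beta)$ if for all $\vx,\vy\in S$ and
$\delta\ge0$,
\begin{align}
  f(\vy)&\ge f(\vx)+\max_{\vg\in G_\delta(\vx)}\T{\vg}(\vy-\vx)-\delta,
  \label{eq:lb}\\
  f(\vy)&\le f(\vx)+\max_{\vg\in G_\delta(\vx)}\T{\vg}(\vy-\vx)
  +\frac{\beta}{2}\norm{\vy-\vx}^2
  \quad\text{if }\norm{\vy-\vx}\le\frac{\delta}{2L}.\label{eq:ub}
\end{align}
\end{definition}

\begin{remark}
The original definition also lists a radius, at least $\delta/(2L)$, within
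which \eqref{eq:ub} holds. Our algorithm uses only the radius $\delta/(2L)$, and
our hard instances satisfy the original definition with exactly this radius. All
our results therefore hold for the original definition.
\end{remark}

\begin{definition}[Query complexity]\label{def:model}
An \emph{instance} consists of a nonempty compact convex set $C$, an open convex
set $S\supset C$, a convex function $f$ that is $L$-Lipschitz over $S$, and a
functional subdifferential of $f$ over $S$ with associated constants
$(L,\beta)$. The dimension is arbitrary. The class $\cP(L,\beta,R)$ consists of
the instances in which $C$ has diameter at most $R$. The class
$\cP_\alpha(L,\beta)$ consists of the instances in which $f$ is
$\alpha$-strongly convex over $S$.

A \emph{method} knows $C$, $S$, $\epsilon$, and the parameters of the class. A
\emph{query} $(\vx,\delta)$ with $\vx\in S$ and $\delta\ge0$ returns $f(\vx)$
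and the whole set $G_\delta(\vx)$. Computation between queries is unrestricted,
and the method outputs a point of $C$. The \emph{query complexity}
$Q(\cP,\epsilon)$ is the least $T$ such that some randomized method with at most
$T$ queries attains gap at most $\epsilon$ with probability at least $1/2$ on
every instance in $\cP$.
\end{definition}

Using one constant $L$ for both the oracle and the Lipschitz bound follows the
convention of the convergence analysis in~\cite{jr23}.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that the following holds for all
$L,R,\alpha>0$ and $\beta\ge0$.
\begin{itemize}
\item If $0<\epsilon\le LR$, then
\[
  \big\lfloor2^{-17}\Phi(R,\epsilon)\big\rfloor
  \le Q(\cP(L,\beta,R),\epsilon)\le c\,\Phi(R,\epsilon).
\]
\item If $0<\epsilon\le L^2/\alpha$, then
\[
  \big\lfloor2^{-17}\Phi(\sqrt{\epsilon/\alpha},\epsilon)\big\rfloor
  \le Q(\cP_\alpha(L,\beta),\epsilon)
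  \le c\,\Phi(\sqrt{\epsilon/\alpha},\epsilon).
\]
\end{itemize}
Both upper bounds are attained by deterministic methods.
\end{theorem}

The lower bounds are Theorems~\ref{thm:lb} and~\ref{thm:lb-sc}. The upper bounds
are Corollary~\ref{cor:ub} and Theorem~\ref{thm:ub-sc}. Within a factor of two,
the quantity in the strongly convex case equals
\[
  \min\Big\{\frac{L}{\sqrt{\alpha\epsilon}}
  +\Big(\frac{\beta L^2}{\alpha^2\epsilon}\Big)^{1/3},\;
  \frac{L^2}{\alpha\epsilon}\Big\}.
\]

\subsection{A rule for computing a functional subdifferential from minorants}
Suppose that $f$ is a maximum of convex pieces. The next definition says when
the oracle at $\vx$ may ignore a piece. The piece may rise above a minorant of
$f$, provided that it does so far from $\vx$ or lies well below $f$ at $\vx$.

\begin{definition}[Admissible minorant]\label{def:adm}
Let $f=\max_jP_j$ for finitely many convex functions $P_j:\real^n\to\real$, and
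assume that $f$ is $(L/2)$-Lipschitz over an open convex set $S$. Put
\[
  \omega(d)\defeq4Ld+\beta d^2 .
\]
A convex function $h:\real^n\to\real$ is an \emph{admissible minorant} at
$\vx\in S$ if $h$ is $(L/2)$-Lipschitz over $S$, $h\le f$ on $S$,
$h(\vx)=f(\vx)$, and for every $j$ and every $\vy\in S$,
\begin{equation}\label{eq:adm}
  \big(P_j(\vy)-h(\vy)\big)_+^2
  \le\big(f(\vx)-P_j(\vx)\big)\,\omega(\norm{\vy-\vx}).
\end{equation}
\end{definition}

\begin{proposition}[Rule of minorants]\label{prop:rule}
Assume that $h_{\vx}$ is an admissible minorant at $\vx$ for each $\vx\in S$.
Then
\[
  G_\delta(\vx)\defeq\big\{\vg\in\real^n \bigm| \forall\vy\in S:\;
  h_{\vx}(\vy)\ge h_{\vx}(\vx)+\T{\vg}(\vy-\vx)-\delta\big\}
\]
is a functional subdifferential of $f$ over $S$ with associated constants
$(L,\beta)$.
\end{proposition}
\begin{proof}
Fix $\vx$ and $\delta$, and write $h=h_{\vx}$. The set $G_\delta(\vx)$ is closed
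and convex, and it contains the subgradients of $h$ at $\vx$. It is bounded: if
$B_r[\vx]\subset S$ with $r>0$, then its elements satisfy
$r\norm{\vg}\le\delta+Lr/2$. Inequality \eqref{eq:lb} follows from $h\le f$ and
$h(\vx)=f(\vx)$.

To prove \eqref{eq:ub}, take $\vd$ with $\vx+\vd\in S$ and
$2L\norm{\vd}\le\delta$, and put
\[
  \sigma\defeq f(\vx+\vd)-f(\vx)-\frac{\beta}{2}\norm{\vd}^2 .
\]
We must find $\vg\in G_\delta(\vx)$ with $\T{\vg}\vd\ge\sigma$. We first show
that
\begin{equation}\label{eq:ray}
  h(\vx+\lambda\vd)\ge h(\vx)-\delta+\lambda\sigma
  \quad\text{whenever }\lambda\ge0\text{ and }\vx+\lambda\vd\in S.
\end{equation}

\mypara{Case 1:} $\lambda\le2$. The Lipschitz bounds give
$\sigma\le L\norm{\vd}/2$ and
$h(\vx+\lambda\vd)-h(\vx)\ge-\lambda L\norm{\vd}/2$. Hence
$h(\vx+\lambda\vd)-h(\vx)-\lambda\sigma\ge-2L\norm{\vd}\ge-\delta$.

\mypara{Case 2:} $\lambda>2$. Put $\theta\defeq1/\lambda$,
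$\vy\defeq\vx+\lambda\vd$, and $\bar\omega\defeq\omega(\norm{\vy-\vx})$. For a
piece $P_j$, put $e\defeq f(\vx)-P_j(\vx)\ge0$. Convexity and \eqref{eq:adm}
give
\begin{align*}
  P_j(\vx+\vd)&\le(1-\theta)P_j(\vx)+\theta P_j(\vy)\\
  &\le(1-\theta)f(\vx)+\theta h(\vy)-(1-\theta)e+\theta\sqrt{e\bar\omega}\\
  &\le(1-\theta)f(\vx)+\theta h(\vy)+\theta^2\bar\omega/2 .
\end{align*}
The last step uses $1-\theta\ge1/2$ and
$\theta\sqrt{e\bar\omega}\le e/2+\theta^2\bar\omega/2$. Since
$\theta\norm{\vy-\vx}=\norm{\vd}$,
\[
  \frac{\theta^2\bar\omega}{2}=2L\theta\norm{\vd}+\frac{\beta}{2}\norm{\vd}^2
  \le\theta\delta+\frac{\beta}{2}\norm{\vd}^2 .
\]
Maximizing over $j$ yields $\sigma\le\theta(h(\vy)-f(\vx)+\delta)$, which is
\eqref{eq:ray}.

\smallskip
By \eqref{eq:ray}, the ray
$\{(\vx+\lambda\vd,\,h(\vx)-\delta+\lambda\sigma)\mid\lambda\ge0\}$ misses the
open convex set $\{(\vy,t)\mid\vy\in S,\ t>h(\vy)\}$. So a hyperplane separates
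them. It is not vertical, because $\vx$ is an interior point of $S$. It is
therefore the graph of an affine function $\ell$ with $\ell\le h$ on $S$ and
$\ell(\vx+\lambda\vd)\ge h(\vx)-\delta+\lambda\sigma$ for all $\lambda\ge0$. Let
$\vg$ be the gradient of $\ell$. Taking $\lambda=0$ shows that
$\vg\in G_\delta(\vx)$, and letting $\lambda\to\infty$ shows that
$\T{\vg}\vd\ge\sigma$.
\end{proof}

\section{The lower bounds}\label{sec:lb}
\subsection{The hard functions}
We first explain the construction informally, for $\beta=0$. Nemirovski's
function is $\max_j(-j\gamma-Mu_j)$, where the $u_j$ are about $K$ hidden
coordinates. Up to constants, a solution needs all of them to reach
$\rho=R/\sqrt K$, and the parameters are $M=\epsilon/\rho$ and
$\gamma=\epsilon/K$. Suppose that a query has $u_i=\rho$ for $i<J$ and $u_i=0$
for $i\ge J$. Raising the single coordinate $u_J$ to $\rho$ exposes piece $J+1$
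by about $M\rho$. To ignore this piece, \eqref{eq:adm} requires
$M^2\rho\lesssim L\gamma$, which limits $K$ to $(LR/\epsilon)^{2/3}$.

We remove this limit by adding to each piece a fading memory of the earlier
coordinates. At a query like the one above, the memory of the large coordinates
is weaker in piece $J+1$ than in piece $J$. Thus the hidden pieces drop exactly
where they would otherwise be exposed. Raising $\nu$ coordinates costs a
distance proportional to $\sqrt\nu$, which dictates memory weights proportional
to $k^{-1/2}$ at lag $k$.

We now give the construction. Throughout this section we assume that
\[
  K\defeq\big\lfloor2^{-17}\Phi(R,\epsilon)\big\rfloor\ge1,
\]
and we set
\begin{gather*}
  \Lambda\defeq\beta+\frac LR,\qquad
  \rho\defeq\frac{R}{\sqrt{8K}},\qquad
  M\defeq\frac{8\epsilon}{\rho},\qquad
  \gamma\defeq\frac{\epsilon}{2K},\qquad
  \eta\defeq\frac{\epsilon}{5KM},\\
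  N\defeq\frac{32M^2}{\gamma\Lambda},\qquad
  \kappa\defeq\frac{M}{2\sqrt N},\qquad
  \kappa_k\defeq\kappa\,\big(k^{-1/2}-N^{-1/2}\big)_+\quad(k=1,2,\dots).
\end{gather*}
The number $N$ is a positive real and need not be an integer.

\begin{lemma}\label{lem:par}
These parameters have the following properties.
\begin{enumerate}
\item[(i)] $LR\ge256\epsilon$ and $M\le L/16$. If $\beta=0$, then
  $M\sqrt{2K}\le L/16$.
\item[(ii)] $128\kappa^2=\gamma\Lambda$ and $L\kappa\ge4M^2$.
\item[(iii)] The sequences $\kappa_k$ and $\kappa_k-\kappa_{k+1}$ are
  nonnegative and nonincreasing. Moreover $\kappa_k\le\kappa$, $\kappa_k=0$ for
  $k\ge K$, and $\sum_{k\ge1}\kappa_k\le M/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definitions give $M^2=2^9\epsilon^2K/R^2$ and
$N=2^{15}\epsilon K^2/(\Lambda R^2)$. Since
$\Psi(R,\epsilon)=(\Lambda L^2R^4)^{1/3}/\epsilon$, we also have
\begin{equation}\label{eq:K}
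  1\le K\le2^{-17}(LR/\epsilon)^2,\qquad
  \epsilon K\le2^{-17}(\Lambda L^2R^4)^{1/3}.
\end{equation}

(i) The first part of \eqref{eq:K} gives $LR\ge256\epsilon$ and
$M^2\le2^{-8}L^2$. If $\beta=0$, the second part reads $\epsilon K\le2^{-17}LR$,
so $M\sqrt{2K}=32\epsilon K/R\le L/16$.

(ii) We have $128\kappa^2=32M^2/N=\gamma\Lambda$. By \eqref{eq:K},
$64M^2N=2^{30}\epsilon^3K^3/(\Lambda R^4)\le L^2$. Thus $\sqrt N\le L/(8M)$,
which gives $L\kappa\ge4M^2$.

(iii) The function $s\mapsto(s^{-1/2}-N^{-1/2})_+$ is nonnegative,
nonincreasing, and convex on $(0,\infty)$. It is at most $1$ for $s\ge1$ and
vanishes for $s\ge N$. By \eqref{eq:K},
$N/K\le\frac14(L/(\Lambda R))^{2/3}\le1$. Finally,
\[
  \sum_{k\ge1}\kappa_k\le\kappa\int_0^N\big(s^{-1/2}-N^{-1/2}\big)\,ds
  =\kappa\sqrt N=M/2 .\qedhere
\]
\end{proof}

\begin{definition}[The hard functions]\label{def:hard}
Let $n_0$ be a positive integer and $n\defeq2Kn_0$. Split $\vx\in\real^n$ into
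$2K$ blocks of length $n_0$, and write $x_{i,s}$ for entry $s$ of block $i$. Set
\[
\begin{array}{llll}
  \chi\defeq1,&S\defeq\real^n,&C\defeq B_{R/2}[\bm0]&\quad\text{if }\beta=0,\\[2pt]
  \chi\defeq0,&S\defeq(-\eta,\infty)^n,&
  C\defeq B_{R/2}[\bm0]\cap[0,\infty)^n&\quad\text{if }\beta>0.
\end{array}
\]
Given $\bm\pi\in\intInt{1}{n_0}^{2K}$, define for $i\in\intInt{1}{2K}$
\begin{gather*}
  u_i(\vx)\defeq x_{i,\pi_i},\qquad
  w_i(\vx)\defeq(u_i(\vx)-\eta)_+,\qquad
  a_i(\vx)\defeq\max_{s\in\intInt{1}{n_0}}(-x_{i,s})_+,\\
  U_i(\vx)\defeq u_i(\vx)+2\eta i-\chi\sum_{l>i}a_l(\vx).
\end{gather*}
The hard function is $f\defeq\max_{j\in\intInt{0}{2K}}P_j$, where
\begin{equation}\label{eq:pieces}
\begin{aligned}
  P_0(\vx)&\defeq\frac L4\norm{\vx}-\frac{3LR}{16},\\
  P_j(\vx)&\defeq-j\gamma-M\min_{i\le j}U_i(\vx)
  +\sum_{l<j}\kappa_{j-l}\,w_l(\vx)\qquad(j\ge1).
\end{aligned}
\end{equation}
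For $J\in\intInt{K}{2K}$, the \emph{truncation} of $f$ at $J$ is
$h^J\defeq\max\{P_0,P_1^J,\dots,P_{2K}^J\}$, where
\[
  P_j^J(\vx)\defeq-j\gamma-M\min_{i\le\min\{j,J\}}U_i(\vx)
  +\sum_{l<j,\ l\le J}\kappa_{j-l}\,w_l(\vx).
\]
\end{definition}

The functions $a_l$ do not depend on $\bm\pi$, so $h^J$ depends only on
$\pi_1,\dots,\pi_J$. Also $P_j^J\le P_j$, with equality when $j\le J$. In
particular $h^J\le f$.

\begin{lemma}\label{lem:basic}
With the notation of Definition~\ref{def:hard}, the following hold.
\begin{enumerate}
\item[(i)] $f$ and all $h^J$ are convex and $(L/4)$-Lipschitz on $\real^n$.
\item[(ii)] $P_j(\vy)-P_0(\vy)\le\frac L8\big(\frac32R-\norm{\vy}\big)$ for all
  $j\ge1$ and $\vy\in\real^n$.
\item[(iii)] $U_{i'}(\vy)-U_i(\vy)\le w_{i'}(\vy)$ for all $i'<i$ and
  $\vy\in S$.
\item[(iv)] $\min_Cf\le-4\epsilon$, whereas $f(\vx)\ge-2\epsilon$ if
  $u_{2K}(\vx)\le\eta$.
\end{enumerate}
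\end{lemma}
\begin{proof}
(i) Each $U_i$ is concave and each $w_l$ is convex, so all pieces are convex. If
$\chi=0$, then $U_i$ is $1$-Lipschitz. If $\chi=1$, then $U_i$ is a sum of at
most $2K$ functions of distinct blocks, each $1$-Lipschitz, so it is
$\sqrt{2K}$-Lipschitz. In both cases $MU_i$ is $(L/16)$-Lipschitz by
Lemma~\ref{lem:par}(i). The memory terms are $(M/2)$-Lipschitz by
Lemma~\ref{lem:par}(iii). So $P_j$ and $P_j^J$ are $(L/8)$-Lipschitz for
$j\ge1$, while $P_0$ is $(L/4)$-Lipschitz.

(ii) We have $P_j(\bm0)<0$, and therefore $P_j(\vy)\le L\norm{\vy}/8$.

(iii) We have $-u_i(\vy)-\chi a_i(\vy)\le\eta$. For $\chi=1$ this follows from
the definition of $a_i$, and for $\chi=0$ from $\vy\in S$. Therefore
\[
  U_{i'}(\vy)-U_i(\vy)
  =u_{i'}(\vy)-u_i(\vy)-2\eta(i-i')-\chi\sum_{i'<l\le i}a_l(\vy)
  \le u_{i'}(\vy)-\eta\le w_{i'}(\vy).
\]

(iv) Let $\vx^\circ$ have the value $\rho$ in the entries $(i,\pi_i)$ and zero
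elsewhere. Then $\norm{\vx^\circ}=R/2$, so $\vx^\circ\in C$. We have
$P_0(\vx^\circ)=-LR/16\le-4\epsilon$, and
$P_j(\vx^\circ)\le-M\rho+M\rho/2=-4\epsilon$ for $j\ge1$. If
$u_{2K}(\vx)\le\eta$, then
\[
  f(\vx)\ge P_{2K}(\vx)\ge-2K\gamma-MU_{2K}(\vx)
  \ge-\epsilon-M\eta(4K+1)\ge-2\epsilon .\qedhere
\]
\end{proof}

\subsection{The truncations are admissible minorants}
Define the \emph{frontier} $J(\vx)$ to be the least $J\in\intInt{K}{2K}$ such
that $w_l(\vx)=0$ for all $l\ge J$. If there is no such $J$, set
$J(\vx)\defeq2K$. Define
\begin{equation}\label{eq:hx}
  h_{\vx}\defeq\begin{cases}
    h^{J(\vx)}&\text{if }\norm{\vx}<\frac52R,\\
    P_0&\text{otherwise.}
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:key}
For every $\vx\in S$, the function $h_{\vx}$ is an admissible minorant of
$f=\max_jP_j$ at $\vx$.
\end{lemma}
\begin{proof}
Convexity, the Lipschitz bounds, and $h_{\vx}\le f$ are already established. It
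remains to prove $h_{\vx}(\vx)=f(\vx)$ and \eqref{eq:adm}. For a piece $P_j$ and
a point $\vy\in S$, write
\[
  d\defeq\norm{\vy-\vx},\qquad e\defeq f(\vx)-P_j(\vx),\qquad
  v\defeq(P_j(\vy)-h_{\vx}(\vy))_+ .
\]
We need $v^2\le e\,\omega(d)$, which is trivial if $v=0$. Since
$h_{\vx}\ge P_0$, Lemma~\ref{lem:basic}(ii) shows that
\begin{equation}\label{eq:near}
  v>0\quad\Longrightarrow\quad j\ge1,\quad\norm{\vy}<\tfrac32R,\quad
  v\le\tfrac{3}{16}LR .
\end{equation}

Suppose first that $\norm{\vx}\ge\frac52R$. Lemma~\ref{lem:basic}(ii) gives
$P_0(\vx)-P_j(\vx)\ge LR/8$ for all $j\ge1$, so $h_{\vx}(\vx)=f(\vx)$. If $v>0$,
then $d>R$ by \eqref{eq:near}, and $e\,\omega(d)\ge L^2R^2/2\ge v^2$.

From now on let $\norm{\vx}<\frac52R$ and $J\defeq J(\vx)$. The pieces with
$j\le J$ satisfy $P_j\le h_{\vx}$ everywhere. So consider $j>J$. Then $J<2K$,
and $w_l(\vx)=0$ for all $l\ge J$.

\mypara{A lower bound on $e$.} Lemma~\ref{lem:basic}(iii) with $i'=J$ gives
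$U_J(\vx)\le U_i(\vx)$ for $i>J$. Hence the minima in $P_J(\vx)$ and $P_j(\vx)$
are equal, and
\begin{equation}\label{eq:e}
\begin{aligned}
  e\ge P_J(\vx)-P_j(\vx)
  &=(j-J)\gamma+\sum_{l<J}(\kappa_{J-l}-\kappa_{j-l})\,w_l(\vx)
  \ge(j-J)\gamma+D,\\
  \text{where}\quad
  D&\defeq\sum_{k=1}^{J-1}(\kappa_k-\kappa_{k+1})\,w_{J-k}(\vx)\ge0 .
\end{aligned}
\end{equation}
In particular no piece with $j>J$ attains the maximum at $\vx$, which proves
$h_{\vx}(\vx)=f(\vx)$.

\mypara{An upper bound on $v$.} Assume $v>0$. By \eqref{eq:near} we have $d<4R$,
so $\omega(d)\ge\Lambda d^2$. The functions $w_l$ are $1$-Lipschitz functions of
distinct coordinates, so
\begin{equation}\label{eq:w}
  \sum_{l=1}^{2K}\big(w_l(\vy)-w_l(\vx)\big)^2\le d^2 .
\end{equation}
Put $t\defeq\min_{i\le J}w_i(\vy)\ge0$. Apply Lemma~\ref{lem:basic}(iii) with an
index $i'\le J$ that attains this minimum. It gives
$U_i(\vy)\ge U_{i'}(\vy)-t$ for all $i>J$, and so
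$\min_{i\le j}U_i(\vy)\ge\min_{i\le J}U_i(\vy)-t$. Consequently
\[
  v\le P_j(\vy)-P_j^J(\vy)
  \le Mt+\sum_{J<l<j}\kappa_{j-l}\,w_l(\vy)
  \le Mt+\kappa\sqrt{j-J-1}\;d .
\]
The last step uses the Cauchy--Schwarz inequality, \eqref{eq:w}, and
$w_l(\vx)=0$ for $l>J$. Since
$2\kappa^2d^2\le\gamma\Lambda d^2\le\gamma\,\omega(d)$, we obtain
\[
  v^2\le2M^2t^2+(j-J-1)\gamma\,\omega(d).
\]
In view of \eqref{eq:e}, it now suffices to prove
\begin{equation}\label{eq:goal}
  2M^2t^2\le(\gamma+D)\,\omega(d).
\end{equation}

Let $\nu$ be the number of indices $i\le J$ with $w_i(\vx)\le t/2$. The index
$J$ is one of them, so $1\le\nu\le J$. For each of them
$w_i(\vy)-w_i(\vx)\ge t/2$, so \eqref{eq:w} gives $d\ge t\sqrt\nu/2$.

\mypara{Case 1:} $\nu>N/4$. Then $t^2\le16d^2/N$, and
\[
  2M^2t^2\le\frac{32M^2}{N}\,d^2=\gamma\Lambda d^2\le\gamma\,\omega(d).
\]

\mypara{Case 2:} $\nu\le N/4$. At most $\nu-1$ of the values
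$w_1(\vx),\dots,w_{J-1}(\vx)$ are $t/2$ or less. The coefficients
$\kappa_k-\kappa_{k+1}$ in $D$ are nonnegative and nonincreasing, and
$\kappa_J=0$ because $J\ge K$. Discarding the $\nu-1$ largest coefficients gives
\[
  D\ge\frac t2\sum_{k=\nu}^{J-1}(\kappa_k-\kappa_{k+1})
  =\frac t2\,\kappa_\nu\ge\frac{\kappa t}{4\sqrt\nu},
\]
where the last step uses $N^{-1/2}\le\nu^{-1/2}/2$. By Lemma~\ref{lem:par}(ii),
\[
  D\,\omega(d)\ge\frac{\kappa t}{4\sqrt\nu}\cdot4L\cdot\frac{t\sqrt\nu}{2}
  =\frac{L\kappa t^2}{2}\ge2M^2t^2 .
\]
Both cases give \eqref{eq:goal}.
\end{proof}

\subsection{The lower bound for Lipschitz functions}
We prove the lower bound in a stronger model than Definition~\ref{def:model}. A
method works in \emph{rounds}, and in each round it submits up to $q$ queries at
once. For example, the trial points of a backtracking line search can be
submitted in a single round.

\begin{theorem}\label{thm:lb}
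Let $K=\lfloor2^{-17}\Phi(R,\epsilon)\rfloor\ge1$ and $q\ge1$. For every
randomized method that uses at most $K-1$ rounds of at most $q$ queries, there
is an instance in $\cP(L,\beta,R)$ of dimension $\bigO(qK^5)$ on which the
output has gap greater than $\epsilon$ with probability at least $3/4$. If
$\beta=0$, then $C$ is a Euclidean ball and $S=\real^n$.
\end{theorem}
\begin{proof}
Take $n_0\defeq\lceil28KqR^2/\eta^2\rceil$. Since $R^2/\eta^2=25\cdot2^9K^3$, we
have $n=\bigO(qK^5)$. By Lemma~\ref{lem:key} and Proposition~\ref{prop:rule},
each $\bm\pi$ defines an instance in $\cP(L,\beta,R)$. The sets $C$ and $S$ do
not depend on $\bm\pi$. The answer to a query at $\vx$, for any slack, is
determined by $h_{\vx}$. We may therefore let the oracle return the entire
function $h_{\vx}$.

Fix the random choices of the method, and draw $\bm\pi$ uniformly. Treat the
output as a query in one additional round, so that there are at most $K$ rounds.
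Consider a \emph{simulated run} in which a query $\vx$ of round $p$ is answered
as in \eqref{eq:hx}, but with $J(\vx)$ replaced by
\[
  J_p(\vx)\defeq\min\big\{J\in\intInt{K}{K+p}\bigm|
  w_l(\vx)=0\text{ for all }l\in\intInt{J}{K+p-1}\big\}.
\]
The set contains $K+p$, so $J_p(\vx)$ is well defined. The simulated answer
depends only on $\vx$ and $\pi_1,\dots,\pi_{K+p}$. By induction, the queries of
round $p$ in the simulated run depend only on $\pi_1,\dots,\pi_{K+p-1}$.

Call such a query $\vx$ \emph{lucky} if $\norm{\vx}<\frac52R$ and
$u_l(\vx)>\eta$ for some $l\ge K+p$. A vector of norm less than $\frac52R$ has
at most $7R^2/\eta^2$ entries greater than $\eta$. The indices $\pi_l$ with
$l\ge K+p$ are uniform and independent of $\vx$. A union bound over the blocks
shows that $\vx$ is lucky with probability at most $7R^2/(\eta^2n_0)$. There are
at most $Kq$ queries, so with probability at least $3/4$ none is lucky.

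If a query of round $p$ is not lucky, then either $\norm{\vx}\ge\frac52R$ or
$J_p(\vx)=J(\vx)$. In both cases the simulated answer is $h_{\vx}$. So when no
query is lucky, the simulated run coincides with the true run. The output
$\hat{\vx}\in C$ is then not lucky either, and hence
$u_{2K}(\hat{\vx})\le\eta$. By Lemma~\ref{lem:basic}(iv), its gap is at least
$2\epsilon$.

This holds for every fixing of the random choices. By averaging, there is a
$\bm\pi$ for which $u_{2K}(\hat{\vx})\le\eta$ with probability at least $3/4$
over the random choices of the method.
\end{proof}

\begin{remark}
An instance with $\beta=0$ belongs to $\cP(L,\beta,R)$ for every $\beta$. Thus
the bound $\Omega(LR/\epsilon)$ holds for every $\beta$ on a Euclidean ball with
queries anywhere in $\real^n$. For the additional factor $(1+\beta R/L)^{1/3}$,
our instances restrict $S$ to a neighborhood of the nonnegative orthant.
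\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:key} shows that every piece omitted from $h_{\vx}$,
or truncated in it, is strictly below $f$ at $\vx$. So $f=h_{\vx}$ near $\vx$.
Theorem~\ref{thm:lb} therefore remains true if each query also returns the full
subdifferential $\partial f(\vx)$, or the answer of any other local oracle.
\end{remark}

\subsection{The lower bound for strongly convex functions}
Condition \eqref{eq:adm} involves only differences of functions. It is unchanged
when the same quadratic is added to all of them, and this costs nothing in
$\beta$.

\begin{theorem}\label{thm:lb-sc}
Let $K=\lfloor2^{-17}\Phi(\sqrt{\epsilon/\alpha},\epsilon)\rfloor\ge1$ and
$q\ge1$. For every randomized method that uses at most $K-1$ rounds of at most
$q$ queries, there is an instance in $\cP_\alpha(L,\beta)$ of dimension
$\bigO(qK^5)$ on which the output has gap greater than $\epsilon$ with
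probability at least $3/4$.
\end{theorem}
\begin{proof}
Use Definition~\ref{def:hard} with $R\defeq\sqrt{\epsilon/\alpha}$. Replace $S$
by $S'\defeq\{\vx\in S\mid\norm{\vx}<R\}$, which still contains $C$. Add
$\frac\alpha2\norm{\cdot}^2$ to $f$, to each $P_j$, and to each $h_{\vx}$. The
new objective is $\alpha$-strongly convex.

By Lemma~\ref{lem:par}(i), $\alpha R=\epsilon/R\le L/256$. So the new objective
and the new minorants are $(L/2)$-Lipschitz over $S'$. The other conditions in
Definition~\ref{def:adm} are unchanged, and Proposition~\ref{prop:rule} yields
an instance in $\cP_\alpha(L,\beta)$.

The quadratic does not depend on $\bm\pi$, so the proof of Theorem~\ref{thm:lb}
applies. For some $\bm\pi$, the output satisfies $u_{2K}(\hat{\vx})\le\eta$ with
probability at least $3/4$. On $C$ the quadratic takes values in
$[0,\epsilon/8]$. By Lemma~\ref{lem:basic}(iv), the gap is then at least
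$2\epsilon-\epsilon/8>\epsilon$.
\end{proof}

\section{The CL-TRAFS algorithm}
\subsection{The algorithm and its convergence analysis}
On a set of diameter $r$, the first bound in \eqref{eq:trafs} involves
$Lr+\beta r^2$, so $\beta$ does no harm when $r\le L/\beta$. CL-TRAFS therefore
takes unaccelerated steps inside small sets (Algorithm~\ref{alg:inner}) and
accelerates the movement of these sets (Algorithm~\ref{alg:outer}). The
parameters of Section~\ref{sec:lb} play no role here, and we reuse their names.

\begin{algorithm}[t]
\caption{\textsc{Inner}$(Y,r,\lambda,N)$}\label{alg:inner}
\begin{algorithmic}[1]
\Require A nonempty compact convex set $Y\subset C$ of diameter at most $r$, a
level $\lambda$, and an integer $N\ge1$
\State Choose any $\vy_0\in Y$
\For{$i=0,\dots,N-1$}
  \State $\theta_i\gets2/(i+2)$,\quad $\delta_i\gets2Lr\theta_i$,\quad
    query $(\vy_i,\delta_i)$
  \State $(\vs_i,\vg_i)\gets$ a saddle point of
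    $\min_{\vs\in Y}\max_{\vg\in G_{\delta_i}(\vy_i)}\T{\vg}(\vs-\vy_i)$
  \State Define $\ell_i(\vy)\defeq f(\vy_i)+\T{\vg_i}(\vy-\vy_i)-\delta_i$
  \If{$\ell_i(\vs_i)>\lambda$} \Return the cut $\ell_i$ \EndIf
  \State $\vy_{i+1}\gets\vy_i+\theta_i(\vs_i-\vy_i)$
\EndFor
\State\Return the point $\vy_N$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One phase of Contracted Level TRAFS (CL-TRAFS)}\label{alg:outer}
\begin{algorithmic}[1]
\Require A point $\vx\in C$ and numbers $\Delta,R>0$ with $f(\vx)-f^*\le\Delta$
and $\norm{\vx-\vx^*}\le R$
\State $K\gets\max\big\{1,\,
  \big\lceil\min\{(\beta R/L)^{2/3},\,\sqrt{\beta R^2/\Delta}\}\big\rceil\big\}$
\State $\tau\gets1/K$,\quad $\rho\gets R/\sqrt K$,\quad $r\gets2\tau\rho$,\quad
  $N\gets\lceil4(8Lr+2\beta r^2)/(\tau\Delta)\rceil$,\quad $\vz\gets\vx$
\For{$3K$ steps}
  \State $\lambda\gets f(\vx)-\tau\Delta/2$,\quad
    $Y\gets(1-\tau)\vx+\tau\,(C\cap B_\rho[\vz])$
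  \State Call \textsc{Inner}$(Y,r,\lambda,N)$
  \If{it returns a point $\vy$} \Comment{Descent step}
    \State $\vx\gets\vy$
  \Else{} (it returns a cut $\ell$) \Comment{Cut step}
    \State $H\gets\{\vu\in C\mid\ell((1-\tau)\vx+\tau\vu)\le\lambda\}$
    \If{$H=\emptyset$} \Return $\vx$ \EndIf
    \State $\vz\gets\Pi_H(\vz)$
  \EndIf
\EndFor
\State\Return $\vx$
\end{algorithmic}
\end{algorithm}

The saddle point in Algorithm~\ref{alg:inner} exists by the minimax theorem. We
first show that both possible outputs of the inner loop are useful.

\begin{lemma}\label{lem:inner}
If Algorithm~\ref{alg:inner} returns a cut $\ell$, then $\ell\le f$ on $S$ and
$\ell>\lambda$ on $Y$. If it returns a point $\vy_N$, then $\vy_N\in Y$ and
\[
  f(\vy_N)\le\lambda+\frac{8Lr+2\beta r^2}{N+1}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lb}, $\ell_i\le f$ on $S$. By the saddle point property, $\vs_i$
minimizes $\ell_i$ over $Y$. This proves the first claim.

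Suppose that no cut is returned. All $\vy_i$ lie in $Y$ by convexity. Put
$c_0\defeq2Lr+\beta r^2/2$. We have
$\norm{\vy_{i+1}-\vy_i}\le\theta_ir=\delta_i/(2L)$, and $\vg_i$ maximizes
$\T{\vg}(\vs_i-\vy_i)$ over $G_{\delta_i}(\vy_i)$. So \eqref{eq:ub} gives
\[
  f(\vy_{i+1})\le f(\vy_i)+\theta_i\T{\vg_i}(\vs_i-\vy_i)
  +\frac{\beta}{2}\theta_i^2r^2
  =(1-\theta_i)f(\vy_i)+\theta_i\ell_i(\vs_i)+\theta_i^2c_0 .
\]
Put $E_i\defeq f(\vy_i)-\lambda$. Using $\ell_i(\vs_i)\le\lambda$ and
multiplying by $(i+1)(i+2)$, we get
\[
  (i+1)(i+2)E_{i+1}\le i(i+1)E_i+4c_0 .
\]
Summing over $i\in\intInt{0}{N-1}$ yields $E_N\le4c_0/(N+1)$.
\end{proof}

\begin{lemma}\label{lem:phase}
Algorithm~\ref{alg:outer} returns a point of $C$ with gap at most $\Delta/2$. It
uses $\bigO\big(1+\Psi(R,\Delta)+\sqrt{\beta R^2/\Delta}\big)$ queries.
\end{lemma}
\begin{proof}
The points $\vx$ and $\vz$ stay in $C$, so each $Y$ is a nonempty compact convex
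subset of $C$ of diameter at most $r$. By Lemma~\ref{lem:inner} and the choice
of $N$, a descent step satisfies
\[
  f(\vy)\le\lambda+\frac{\tau\Delta}{4}=f(\vx)-\frac{\Delta}{4K}.
\]
In particular $f(\vx)$ never increases. Assume for contradiction that the output
has gap greater than $\Delta/2$. Then so does every $\vx$ in the phase, and
there are fewer than $2K$ descent steps.

In a cut step we have
\[
  \ell((1-\tau)\vx+\tau\vx^*)\le f((1-\tau)\vx+\tau\vx^*)
  \le f(\vx)-\tau(f(\vx)-f^*)<\lambda .
\]
So $\vx^*\in H$, and the phase does not stop early. Since $\ell>\lambda$ on $Y$,
the set $H$ is disjoint from $B_\rho[\vz]$. The projection
$\vz^+\defeq\Pi_H(\vz)$ therefore satisfies
\[
  \norm{\vz^+-\vx^*}^2\le\norm{\vz-\vx^*}^2-\norm{\vz^+-\vz}^2
  \le\norm{\vz-\vx^*}^2-\frac{R^2}{K}.
\]
Initially $\norm{\vz-\vx^*}\le R$, so there are at most $K$ cut steps. The phase
then has fewer than $3K$ steps, which is a contradiction.

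Each step uses at most $N+1$ queries, including one for $f(\vx)$. The total is
at most
\[
  3K(N+1)\le6K+192\,\frac{LR\sqrt K}{\Delta}+96\,\frac{\beta R^2}{K\Delta}.
\]
Put $b\defeq\beta R/L$ and $s\defeq\sqrt{\beta R^2/\Delta}$. The choice of $K$
gives
\[
  K\le1+s,\qquad\sqrt K\le\sqrt2\,(1+b)^{1/3},\qquad
  \frac{\beta R^2}{K\Delta}\le\max\Big\{\frac{LR\,b^{1/3}}{\Delta},\,s\Big\}.
\]
Hence the total is $\bigO(1+\Psi(R,\Delta)+s)$.
\end{proof}

CL-TRAFS repeats the phase, halving $\Delta$ each time. Its analysis needs only
Definition~\ref{def:fs}, and no bound on the Lipschitz constant of $f$.

\begin{theorem}\label{thm:ub}
Let $f$ have a functional subdifferential over $S\supset C$ with associated
constants $(L,\beta)$, and let $C$ have diameter at most $R$. For
$0<\epsilon\le4LR+\beta R^2$, CL-TRAFS finds a point with gap at most $\epsilon$
using
\[
  \bigO\Big(\frac{LR}{\epsilon}\Big(1+\frac{\beta R}{L}\Big)^{1/3}
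  +\sqrt{\frac{\beta R^2}{\epsilon}}\Big)
\]
queries.
\end{theorem}
\begin{proof}
Start from the output of \textsc{Inner}$(C,R,+\infty,1)$. This run is the same
as a run with level $f^*$, at which Lemma~\ref{lem:inner} rules out a cut. So
its output has gap at most $\Delta_0\defeq4LR+\beta R^2$.

Run one phase for each $\Delta_p\defeq2^{-p}\Delta_0$ that exceeds $\epsilon$.
By Lemma~\ref{lem:phase}, the final gap is at most $\epsilon$. Every
$\Delta\le\Delta_0$ satisfies $\Delta\le8LR$ or $\Delta\le2\beta R^2$, so the
additive constant in Lemma~\ref{lem:phase} is absorbed by the other two terms.
These terms grow geometrically with $p$, and summing them proves the bound.
\end{proof}

\begin{remark}
For a $\beta$-smooth function, $G_\delta(\vx)=\{\nabla f(\vx)\}$ satisfies
Definition~\ref{def:fs} for every $L>0$. Taking $L$ small in
Theorem~\ref{thm:ub} recovers the accelerated rate
$\bigO(\sqrt{\beta R^2/\epsilon})$ for $\epsilon\le\beta R^2$.
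\end{remark}

When $f$ is $L$-Lipschitz, the square root term matters only in the range where
the subgradient method is already better.

\begin{lemma}\label{lem:halve}
Assume also that $f$ is $L$-Lipschitz over $S$. Let $\vx\in C$ have gap at most
$\Delta$, where $0<\Delta\le LR$, and let $\norm{\vx-\vx^*}\le R$. Then a point
with gap at most $\Delta/2$ can be found with $\bigO(\Phi(R,\Delta))$ queries.
\end{lemma}
\begin{proof}
Put $A\defeq LR/\Delta\ge1$ and $b\defeq\beta R/L$.

\mypara{Case 1:} $\Psi(R,\Delta)\le A^2$. Then $b\le A^3$, and so
\[
  \sqrt{\beta R^2/\Delta}=A^{1/2}b^{1/6}b^{1/3}\le Ab^{1/3}\le\Psi(R,\Delta).
\]
Since $\Psi(R,\Delta)\ge1$, Lemma~\ref{lem:phase} gives the claim.

\mypara{Case 2:} $\Psi(R,\Delta)>A^2$. By \eqref{eq:lb}, a query with slack zero
returns subgradients, and they have norm at most $L$. After $T$ steps on
$C\cap B_R[\vx]$, the projected subgradient method with averaging has gap at
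most $LR/\sqrt T$~\cite[Theorem 3.2]{bubeck15}. Take $T=\lceil4A^2\rceil$.
\end{proof}

\begin{corollary}\label{cor:ub}
If $0<\epsilon\le LR$, then
$Q(\cP(L,\beta,R),\epsilon)=\bigO(\Phi(R,\epsilon))$.
\end{corollary}
\begin{proof}
Every point of $C$ has gap at most $LR$. Apply Lemma~\ref{lem:halve} for each
$\Delta=2^{-p}LR$ that exceeds $\epsilon$. Halving $\Delta$ at least doubles
$\Phi(R,\Delta)$, so the costs sum to $\bigO(\Phi(R,\epsilon))$.
\end{proof}

\subsection{Convergence analysis under strong convexity}
Under strong convexity, the bound on the distance to the minimizer shrinks along
with the gap. We use a smaller $R$ in each phase.

\begin{theorem}\label{thm:ub-sc}
If $0<\epsilon\le L^2/\alpha$, then
$Q(\cP_\alpha(L,\beta),\epsilon)=\bigO(\Phi(\sqrt{\epsilon/\alpha},\epsilon))$.
\end{theorem}
\begin{proof}
For $\vx\in C$, strong convexity and the Lipschitz bound give
\[
  \frac\alpha2\norm{\vx-\vx^*}^2\le f(\vx)-f^*\le L\norm{\vx-\vx^*}.
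\]
So every point of $C$ has gap at most $\Delta_0\defeq2L^2/\alpha$. Moreover, a
point with gap at most $\Delta$ lies within $R_\Delta\defeq\sqrt{2\Delta/\alpha}$
of $\vx^*$, and $\Delta\le LR_\Delta$ whenever $\Delta\le\Delta_0$. Apply
Lemma~\ref{lem:halve} with $R=R_\Delta$ for each $\Delta=2^{-p}\Delta_0$ that
exceeds $\epsilon$.

Dividing $\Delta$ by a number $\mu\ge1$ multiplies $LR_\Delta/\Delta$ by
$\mu^{1/2}$, and it multiplies $(1+\beta R_\Delta/L)^{1/3}$ by at least
$\mu^{-1/6}$. Hence it multiplies $\Phi(R_\Delta,\Delta)$ by at least
$\mu^{1/3}$. The costs therefore sum to $\bigO(\Phi(R_\epsilon,\epsilon))$.
Finally, $\Phi(R_\epsilon,\epsilon)\le2\,\Phi(\sqrt{\epsilon/\alpha},\epsilon)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The CL-TRAFS subproblems}
Write $\vy_i=(1-\tau)\vx+\tau\vu_i$. Up to the factor $\tau$, the minimax
problem solved within a phase is
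\[
  \min_{\vu\in C\cap B_\rho[\vz]}\;\max_{\vg\in G_{\delta_i}(\vy_i)}
  \T{\vg}(\vu-\vu_i).
\]
This is the TRAFS subproblem, except that the ball need not be centered at the
current point. If $C$ is a polytope and $G_{\delta_i}(\vy_i)$ is given by its
vertices, it is a second-order cone program, and $\vg_i$ is obtained from its
dual multipliers. Each cut step also needs one projection onto the intersection
of $C$ with a halfspace. As in~\cite{jr23}, our counts assume that the
subproblems are solved exactly. We have not evaluated CL-TRAFS numerically.

\section{Conclusion}
We have determined the dimension-free query complexity of convex and strongly
convex Lipschitz optimization with a functional subdifferential oracle, up to
universal constants. The rates $\epsilon^{-1}$ and $\epsilon^{-1/2}$ of TRAFS
are optimal, even against randomized parallel methods. The optimal dependence on
$\beta$ is a cube root, and CL-TRAFS attains it.

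The lower bounds are worst-case statements over all oracles that satisfy
Definition~\ref{def:fs}. A particular functional subdifferential can carry more
information, and our results show that any faster method for it must use
properties beyond \eqref{eq:lb} and \eqref{eq:ub}. We have not determined the
complexity for the almost-functional subdifferential
of~\cite[Definition 5.15]{jr23}, in which $\beta$ is inversely proportional to
the slack.

\end{document}
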